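# A degree threshold in Sard's theorem for quasiconvex polynomials on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the critical values, other than the minimum, of a continuous quasiconvex polynomial of degree $d$ on a real Banach space. If $d$ is odd or $d\le 6$, there are at most $(d-1)/2$ of them. If $d\ge 8$ is even, they can form any nonempty bounded set $T\subset\mathbb R$, on the Hilbert space $\ell_2(T)$. Thus Sard's theorem holds for the quasiconvex polynomials of degree $d$ on all Banach spaces, separable or not, exactly when $d$ is odd or $d\le 6$. For even $d\ge 10$ it already fails on the separable space $\ell_2$.

2020 *Mathematics Subject Classification.* 90C26, 58K05, 46G25.

*Key words and phrases.* quasiconvexity, polynomial, critical value, Sard's theorem, Lagrange multiplier.

## 1. Introduction

We start from the program

$$(\mathcal P)\qquad \text{minimize } f(x),\quad x\in C,$$

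with $C$ a closed convex subset of a real Banach space $X$ and $f$ quasiconvex and lower semicontinuous. Jaddar and Jabri [5] showed that a solution $x_0$ satisfies $0\in\partial f(x_0)+N(C;x_0)$ under three assumptions: the strict sublevel set at $x_0$ is nonempty and open, the Clarke–Rockafellar subdifferential $\partial f(x_0)$ is nonempty and $w^*$-compact, and the level set of $x_0$ contains no critical point near $x_0$. Imposed on a constraint function, the last two assumptions produce a Lagrange multiplier.

Suppose that $f$ is a continuous polynomial and that $x_0$ does not minimize it on $X$. The first two assumptions are then automatic, and the third says that $df(x_0)\ne0$. The levels at which it can fail form the set

$$E(f)=\{f(x);\ df(x)=0,\ f(x)>\textstyle\inf_X f\}.$$

The only other possible critical value is $\inf_X f$.

For convex $f$ the set $E(f)$ is empty. In finite dimension it is Lebesgue null by Sard's theorem (see [2] for refinements), and for polynomials it is even finite. In infinite dimension, Kupka [6] found a smooth function on $\ell_2$ with an interval of critical values, and Bates and Moreira [3] gave a cubic polynomial with this property. The positive results of Lerario, Rizzi and Tiberio [7] for polynomial maps concern sets that are well approximated by finite-dimensional subspaces.

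Does quasiconvexity alone keep $E(f)$ small? In odd degree it does, as one sees at once from a structure theorem of Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1]. We know of no earlier answer in even degree $d\ge4$. We show that $E(f)$ is no larger than in one variable for $d\le 6$, and that on suitable Hilbert spaces it is an arbitrary bounded set for even $d\ge8$. The next section gives the theorem, three lemmas, the proof, and a consequence for Lagrange multipliers.

By a *polynomial* we always mean a continuous one, that is, a finite sum of functions $x\mapsto A(x,\dots,x)$ with $A$ a bounded multilinear form. Its Fréchet derivative is $df$. We write

$$S_\lambda(f)=\{x;\ f(x)\le\lambda\},\qquad \tilde S_\lambda(f)=\{x;\ f(x)<\lambda\}.$$

The function $f$ is *quasiconvex* if these sets are convex. This property is preserved by pointwise limits and by composition with affine maps. The unit vectors of $\ell_2(T)$ are denoted by $e_t$.

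## 2. Critical values of quasiconvex polynomials

**Theorem 2.1.** *Let $d\ge1$ be an integer.*

(i) *If $d$ is odd or $d\le6$, then for every quasiconvex polynomial $f$ of degree $d$ on a Banach space, $E(f)$ has at most $\lfloor (d-1)/2\rfloor$ elements. This bound is attained on $\mathbb R$.*

(ii) *If $d\ge8$ is even and $T\subset\mathbb R$ is nonempty and bounded, there is a coercive quasiconvex polynomial $f$ of degree $d$ on $\ell_2(T)$ with $E(f)=T$.*

(iii) *If $d\ge10$ is even, there is a coercive quasiconvex polynomial $f$ of degree $d$ on the separable space $\ell_2$ with $E(f)=[0,1]$.*

Part (i) rests on two lemmas. Call a polynomial $f$ *flat* at $x_0$ if there are a linear form $\ell$, possibly zero, and a constant $M$ such that

$$|f(x_0+x)-f(x_0)|\le M\big(|\ell(x)|+\|x\|^2\big)^3\quad\text{for small }x. \tag{2.1}$$

Flatness is preserved by composition with affine maps.

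**Lemma 2.1.** *A quasiconvex polynomial on $\mathbb R^n$ is flat at every critical point that is not a global minimizer.*

*Proof.* Let the point be $0$, with $f(0)=0$. The set $\tilde S_0(f)$ is nonempty, open and convex, and does not contain $0$. Hence some linear form $\ell$ is negative on it, so that $f\ge0$ wherever $\ell\ge0$. Choose $e$ with $f(-e)<0$ and normalize $\ell(e)=1$.

The nonzero polynomial $y\mapsto f(ye)$ is nonpositive on $[-1,0]$ and nonnegative on $[0,\infty[$. Its lowest term is therefore $\kappa y^k$ with $\kappa>0$ and $k$ odd. Since $df(0)=0$, we have $k\ge3$.

Fix $w\in\ker\ell$ and write $F(t,y)=f(tw+ye)=\sum a_{ij}t^iy^j$. It suffices to show that $a_{ij}=0$ whenever $i+2j<2k$. Indeed, $a_{ij}$ is a form of degree $i$ in $w$, and (2.1) then follows from $2k\ge6$.

Suppose the contrary. Then

$$s=\min\{i/(k-j);\ j<k,\ a_{ij}\ne0\}$$

satisfies $0<s<2$. We pass to the corresponding edge of the Newton polygon:

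$$p(t,y)=\lim_{\varepsilon\searrow0}\varepsilon^{-sk}F(\varepsilon t,\varepsilon^sy)=\sum_{i+sj=sk}a_{ij}t^iy^j .$$

The polynomial $p$ is quasiconvex, depends on $t$, and satisfies $p(t,0)\ge0$. It equals $\kappa y^k$ plus terms of lower degree in $y$.

If $p(t,0)\equiv0$, each closed convex set $S_\lambda(p)$ with $\lambda>0$ contains the $t$-axis, and so is invariant under translations along it. Then $\partial_tp$ vanishes on the nonempty open set $\{p>0\}$, hence everywhere, which is false.

Thus $p(t,0)=at^{sk}$, where $a>0$ and $sk$ is an even integer. As $k$ is odd, $s\ne1$. So $s$ is not an integer, and neither is $sk-s$. Consequently $p$ has no monomial with $j=1$, and $\nabla p(1,0)=(ask,0)$.

Since $k$ is odd, there is $y_0$ with $p(2,y_0)\le p(1,0)$. By quasiconvexity, the derivative of $p$ at $(1,0)$ in the direction $(1,y_0)$ is nonpositive. But it equals $ask>0$, a contradiction. □

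The next lemma involves no convexity.

**Lemma 2.2.** *A polynomial of degree at most $6$ on $\mathbb R^2$ cannot be flat at three points where it takes three different values.*

*Proof.* Let $F$ be flat at such points $x_1,x_2,x_3$. In $\mathbb C[t,y]$ write

$$\partial_tF=GP,\qquad \partial_yF=GQ,$$

with $P,Q$ coprime. The ideals $(G)$ and $(P,Q)$ do not depend on the choice of affine coordinates. Let $m_i\ge0$ be the multiplicity of $G$ at $x_i$, and let $\mu_i$ be the intersection number of $P$ and $Q$ there.

The polynomial $F$ is constant on each irreducible component of the complex curve $\{G=0\}$. Hence no irreducible factor of $G$ vanishes at two of the points, and

$$m:=m_1+m_2+m_3\le\deg G\le5 .$$

Bézout's theorem [4] gives

$$\mu_1+\mu_2+\mu_3\le(5-m)^2. \tag{2.2}$$

To bound $\mu_i$ from below, take coordinates centered at $x_i$ in which the form $\ell$ of (2.1) is a multiple of $y$. Give $t$ weight $1$ and $y$ weight $2$. The *weighted order* of a polynomial is the least weight of its monomials, and it is additive under products.

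If $P,Q$ have weighted orders at least $p,q$, then $\mu_i\ge pq/2$. Indeed, substituting $y^2$ for $y$ doubles the intersection number, because $\mathbb C[[t,y]]$ is free of rank two over $\mathbb C[[t,y^2]]$. The substitution also turns weighted orders into ordinary multiplicities, and an intersection number is at least the product of the multiplicities [4].

By (2.1), $F-F(x_i)$ has weighted order at least $6$. So $\partial_tF$ and $\partial_yF$ have weighted orders at least $5$ and $4$. The weighted order of $G$ is $0$ if $m_i=0$, and at most $2$ if $m_i=1$. Therefore

$$m_i=0\ \Rightarrow\ \mu_i\ge10,\qquad\qquad m_i=1\ \Rightarrow\ \mu_i\ge3 .$$

For $m=0,1,2,3,4,5$, the left side of (2.2) is thus at least $30,23,16,9,6,3$, respectively. The right side equals $25,16,9,4,1,0$. Every case is contradictory. □

The third lemma produces the examples. From now on, primes denote derivatives at a point $x$ of a Hilbert space along a unit vector $\xi$, and dots denote derivatives of functions of one variable. Put

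$$Y(x)=\|x\|^2-1,\qquad\text{so that}\qquad Y'=2\langle x,\xi\rangle,\quad Y''=2 .$$

The letter $M$ stands for constants that may change from line to line.

**Lemma 2.3.** *Let $d\ge8$ be even, and let $D,h$ be polynomials on a nonzero Hilbert space with $2\deg D+2\le d$ and $\deg h\le d$. Put $\rho=(Y^2+D^2)^{1/4}$ and $K=\{\rho=0\}$. Suppose that, for $\|x\|\le2$ and $\|\xi\|=1$,*

$$|D'|\le M\rho, \tag{2.3}$$

$$|h'|\le M\rho^4(\rho+|Y'|),\qquad |h''|\le M\rho^2(\rho+|Y'|)^2. \tag{2.4}$$

*Then there is a coercive quasiconvex polynomial $f$ of degree $d$ with $E(f)=h(K)$. Condition (2.3) is automatic if $D\ge0$ everywhere.*

*Proof.* Write $d=2k$ and $\Phi(y)=y^3+y^k/k$. For $0<\eta\le1$ and $\delta\ge0$, let

$$F_\delta=\Phi(Y)+\delta Y+\eta^2D^2Y+\eta^3h,\qquad W=\dot\Phi(Y)+\delta+\eta^2D^2 .$$

The constants below do not depend on $\eta$ or $\delta$. Since $\dot\Phi(y)\ge2y^2$ for $y\ge-1$, we have $W\ge Y^2+\eta^2\rho^4+\delta$. In particular,

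$$\eta^2\rho^4\le W,\qquad \eta\rho^2|Y|\le W. \tag{2.5}$$

We show that, for small $\eta$ and all $\delta\ge0$,

$$W>0\ \text{ and }\ F_\delta'=0\quad\Longrightarrow\quad F_\delta''>0. \tag{2.6}$$

If $\|x\|\ge2$, then $(\Phi(Y)+\delta Y)''\ge2Y^{k-1}\ge\|x\|^{d-2}/M$. The second derivative of the remaining terms is at most $M\eta^2\|x\|^{d-2}$ in absolute value. So $F_\delta''>0$ there.

Now let $\|x\|\le2$. We have

$$F_\delta'=WY'+2\eta^2DD'Y+\eta^3h',$$

$$F_\delta''=2W+\ddot\Phi(Y)Y'^2+4\eta^2DD'Y'+2\eta^2(D'^2+DD'')Y+\eta^3h''.$$

If $F_\delta'=0$, then (2.3)–(2.5) and $|D|\le\rho^2$ give $W|Y'|\le M\eta W(\rho+|Y'|)$. For $W>0$ and small $\eta$, it follows that $|Y'|\le M\eta\rho$. Using $|\ddot\Phi(Y)|\le M|Y|$ and (2.5) again, we obtain

$$|F_\delta''-2W|\le M\big(\eta^2\rho^2|Y|+\eta^3\rho^4\big)\le M\eta W .$$

This proves (2.6).

For $\delta>0$ we have $W>0$ everywhere. By (2.6), $F_\delta$ cannot attain its maximum on a segment at an interior point, so it is quasiconvex. Letting $\delta\to0$ shows that $F_0$ is quasiconvex. For small $\eta$, its homogeneous part of degree $d$ is at least $\|x\|^d/d$. Hence it is coercive and has degree $d$.

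By (2.5) and (2.6), a critical point of $F_0$ outside $K$ is a strict local minimizer on every line through it. By quasiconvexity it is a global minimizer. On the other hand, each $x\in K$ is critical, with value $\eta^3h(x)$. For small $\eta$ this value is not minimal, since $h$ is bounded on $K$ and $F_0(0)\le-3/4+M\eta^2$. So $f=\eta^{-3}F_0$ has the required properties.

Finally, suppose that $D\ge0$. Then $0\le D(x\pm\rho\xi)\le M\rho^2\pm\rho D'$, which gives (2.3) where $\rho>0$. Where $\rho=0$, the point minimizes $D$, so $D'=0$. □

*Proof of Theorem 2.1.* **(i)** Consider finitely many critical points with distinct values in $E(f)$. Restrict $f$ to a finite-dimensional subspace that contains them, contains a point of smaller value than all of them, and on which the degree is still $d$. We may thus assume $X=\mathbb R^n$.

It is proved in [1] that a quasiconvex polynomial of odd degree $d$ on $\mathbb R^n$ has the form $q\circ\ell$, with $\ell\ne0$ linear and $q$ a monotone polynomial of degree $d$. The real zeros of $\dot q$ have even multiplicity, so there are at most $(d-1)/2$ of them.

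Let $d\in\{2,4,6\}$. By Lemma 2.1, $f$ is flat at each of the chosen points.

- If $d=2$, one such point would make $f$ constant.
- If $d=4$, the derivative of $f$ along the line through two such points has two double zeros. It vanishes identically, although the two values differ.
- If $d=6$, three such points are excluded by Lemma 2.2, after composing $f$ with an affine map from $\mathbb R^2$ whose image contains them.

For sharpness, put $m=\lfloor(d-1)/2\rfloor$ and take a primitive of $t^{d-1-2m}\prod_{i=1}^m(t-i)^2$.

**(ii)** Let $\beta(u)=28u^6-48u^7+21u^8$, so that $\dot\beta(u)=168u^5(1-u)^2$ and $\beta(1)=1$. On $\ell_2(T)$ define

$$D(x)=\tfrac32\|x\|^2-\tfrac12-\sum_{t\in T}x_t^3,\qquad h(x)=\sum_{t\in T}t\,\beta(x_t).$$

These are polynomials of degrees at most $3$ and $8$. We have $e_t\in K$, $dD(e_t)=0$ and $h(e_t)=t$.

Conditions (2.3) and (2.4) hold by boundedness where $\rho\ge1/2$, so let $\rho<1/2$. Then

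$$\sum_s x_s^3=1+\tfrac32Y-D\ge1-3\rho^2>0 .$$

Hence $x$ has a largest coordinate $x_t>0$. From $\sum_s x_s^3\le x_t\|x\|^2\le x_t(1+\rho^2)$ we get $x_t\ge1-4\rho^2$. The identity $\|x-e_t\|^2=Y+2(1-x_t)$ now gives

$$\|x-e_t\|\le3\rho,\qquad |1-x_t|\le5\rho^2 .$$

Thus $K=\{e_t;\ t\in T\}$. Also (2.3) holds, because $dD$ is Lipschitz on bounded sets.

The coordinates $s\ne t$ together contribute at most $M\rho^5$ to $|h'|$ and $M\rho^4$ to $|h''|$. For the coordinate $t$ we have

$$|\dot\beta(x_t)|\le M\rho^4,\qquad|\ddot\beta(x_t)|\le M\rho^2,\qquad|\xi_t|\le|Y'|+3\rho .$$

This proves (2.4), and Lemma 2.3 gives $E(f)=h(K)=T$.

**(iii)** As in Kupka's example [6], the critical set will be a Cantor set whose points are mapped to binary expansions. We arrange it along a tree in order to keep the degree low.

Let $\mathcal W$ be the countable set of nonempty finite binary words, and work in $\ell_2(\mathcal W)$. For a word $\sigma$, write $|\sigma|$ for its length, $\sigma_i$ for its $i$-th letter, and $\sigma|i$ for its prefix of length $i$. Let $\Pi_\sigma$ be the orthogonal projection onto the coordinates that strictly extend $\sigma$. For $|\sigma|=j\ge0$, put

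$$\varepsilon_i=\frac1{\sqrt{i(i+1)}},\qquad c_\sigma=\sum_{i=1}^j\varepsilon_ie_{\sigma|i},\qquad z_\sigma=x-\Pi_\sigma x-c_\sigma .$$

Then $\|c_\sigma\|^2=1-1/(j+1)$, and $z_\sigma=0$ for the empty word. An infinite word $\omega$ defines a unit vector $c_\omega=\lim_j c_{\omega|j}$. Set

$$D(x)=\sum_{j\ge1}\frac1{j^2}\sum_{|\sigma|=j}\big(x_\sigma^2+\|\Pi_\sigma x\|^2\big)\|z_\sigma\|^2 .$$

The inner sum is at most $\|x\|^2(\|x\|+1)^2$. So $D$ is a nonnegative polynomial of degree at most $4$, and (2.3) holds. Every term vanishes at $c_\omega$, so $c_\omega\in K$.

**Claim 2.1.** *If $j\ge1$ and $\rho\le j^{-3}/100$, there is a word $\tau$ of length $j$ with $\|z_\tau\|\le2j^{3/2}\rho$.*

By induction, starting from the empty word, there is $\sigma$ of length $j-1$ with $\|z_\sigma\|\le1/(50j)$. Then

$$\|\Pi_\sigma x\|^2=1+Y-\|c_\sigma+z_\sigma\|^2\ge\frac1j-\rho^2-2\|z_\sigma\|-\|z_\sigma\|^2\ge\frac1{2j}.$$

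One of the two extensions $\tau$ of $\sigma$ by one letter therefore has $x_\tau^2+\|\Pi_\tau x\|^2\ge1/(4j)$. Hence $\rho^2\ge D\ge\|z_\tau\|^2/(4j^3)$, which proves the claim.

When $\rho=0$, this argument yields nested words $\tau$ of all lengths with $z_\tau=0$. So $K$ consists exactly of the points $c_\omega$.

We now construct $h$. Let

$$\gamma(u)=\sum_{i=5}^{10}\binom{10}{i}u^i(1-u)^{10-i}.$$

Then $\gamma(u)-252u^5$ is divisible by $u^6$, and $1-\gamma(u)$ is divisible by $(1-u)^6$.

Put $u_\sigma=x_\sigma/\varepsilon_{|\sigma|}$, with $u_\sigma=1$ for the empty word. For a fixed $\sigma$ of length $j\ge1$, write $u=u_\sigma$ and $r=1/(j+1)$, and define

$$v=1-u,\qquad m=\frac12\sum_{i=0}^{j-1}(u_{\sigma|i}-u),\qquad \Lambda=rv-2\langle z_\sigma,c_\sigma\rangle,$$

$$B=\|z_\sigma\|^2-v\Lambda,\qquad p_\sigma=\gamma(u)-252\,u^4v^3mB .$$

The degree of $p_\sigma$ is at most $10$. The affine functions $v,m,\Lambda$ depend only on the coordinates of length at most $j$, and they vanish at $c_\sigma$. So they are linear forms in $z_\sigma$. This gives the first of two properties.

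(a) *$1-p_\sigma$ is a polynomial in $z_\sigma$ with no terms of degree less than $6$.*

Expanding the square, we find $\|z_\sigma\|^2=Y-\|\Pi_\sigma x\|^2+\Lambda+ru$. Hence $B=Y-\|\Pi_\sigma x\|^2+u(\Lambda+r)$. It follows that $p_\sigma=u^4R_\sigma$, where

$$R_\sigma=\frac{\gamma(u)-252u^5}{u^4}+252\,u\big(1-v^3m(\Lambda+r)\big)+252\,v^3m\|\Pi_\sigma x\|^2-252\,v^3mY .$$

Let $\tau\ne\sigma$ have length $j$, and let $i$ be the first position where the two words differ. On the coordinates of length at most $j$, the vector $x$ agrees with $c_\tau+z_\tau$. Moreover, $\Pi_\sigma x=\Pi_\sigma z_\tau$. At $x=c_\tau$ we have

$$u=0,\qquad v=1,\qquad m=i/2,\qquad\Lambda+r=2/i,$$

so $1-v^3m(\Lambda+r)$ vanishes there. This gives the second property.

(b) *For such $\tau$, the function $u_\sigma$ is a linear form in $z_\tau$, and $R_\sigma+252\,v^3mY$ is a polynomial in $z_\tau$ with no terms of degree less than $2$.*

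Define

$$h_j=\sum_{|\sigma|=j}\sigma_j\,p_\sigma,\qquad h=\sum_{j\ge1}2^{-j}h_j .$$

In the estimates that follow, $\|x\|\le2$, and $A\lesssim A'$ means $A\le Mj^MA'$ with an absolute constant $M$. The polynomials attached to a word of length $j$ are formed by a bounded number of sums and products from affine forms and squared norms of affine maps, all of size $\lesssim1$. Hence their homogeneous components have norms $\lesssim1$, whether written in $x$ or as in (a) and (b).

Since $p_\sigma=u_\sigma^4R_\sigma$ and $\sum_{|\sigma|=j}u_\sigma^2\lesssim1$, we have

$$|h_j|+|h_j'|+|h_j''|\lesssim1. \tag{2.7}$$

So the series for $h$ converges, with its derivatives, to a polynomial of degree at most $10$. By (a) and (b), $p_\sigma(c_\omega)$ equals $1$ if $\sigma$ is a prefix of $\omega$, and $0$ otherwise. Therefore

$$h(c_\omega)=\sum_j2^{-j}\omega_j,\qquad h(K)=[0,1].$$

It remains to check (2.4). Because $\sum_j2^{-j}j^M<\infty$, it is enough to prove

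$$|h_j'|\lesssim\rho^4(\rho+|Y'|),\qquad|h_j''|\lesssim\rho^3(\rho+|Y'|). \tag{2.8}$$

If $\rho>j^{-3}/100$, this follows from (2.7). Otherwise take $\tau$ from Claim 2.1, so that $\|z_\tau\|\lesssim\rho$. By (a),

$$|p_\tau'|\lesssim\rho^5,\qquad|p_\tau''|\lesssim\rho^4 .$$

For the other words $\sigma$ of length $j$, property (b) and $|Y|\le\rho^2$ give

$$|u_\sigma|\lesssim\rho,\qquad|R_\sigma|\lesssim\rho^2,\qquad|R_\sigma'|\lesssim\rho+|Y'|,\qquad|R_\sigma''|\lesssim1 .$$

Differentiating $p_\sigma=u_\sigma^4R_\sigma$, we get

$$|p_\sigma'|\lesssim u_\sigma^2\,\rho^2(\rho+|Y'|),\qquad|p_\sigma''|\lesssim u_\sigma^2\,\rho\,(\rho+|Y'|).$$

The sum of $u_\sigma^2$ over these words is at most $\varepsilon_j^{-2}\|z_\tau\|^2\lesssim\rho^2$. This proves (2.8), and Lemma 2.3 completes the proof. □

The theorem shows that quasiconvexity raises the least degree of a counterexample to Sard's theorem on Banach spaces from $3$, as in [3], to exactly $8$.

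The same threshold appears in finite dimension. By (ii), a quasiconvex polynomial of degree $8$ on $\mathbb R^n$ can have any $n$ prescribed nonminimal critical values, whereas one of degree $6$ has at most two. For even $d\ge12$ there can be $2^n$ of them. To see this, apply Lemma 2.3 on $\mathbb R^n$ with

$$D=\sum_{i=1}^n\Big(x_i^2-\frac1n\Big)^2,\qquad h=\sum_{i=1}^n2^{-i}\int_0^{\sqrt n\,x_i}(1-u^2)^5\,du .$$

Here (2.4) follows from $|1-nx_i^2|\le n\rho$.

Composition with a bounded linear surjection preserves quasiconvexity, the degree and the set $E(f)$. Rosenthal [8] proved that $\ell_2([0,1])$ is a quotient of $\ell_\infty$. Hence $\ell_\infty$ carries a quasiconvex polynomial of degree $8$ with $E(f)=[0,1]$.

For separable spaces, one degree remains undecided. In degree $8$, part (ii) makes $E(f)$ dense in $[0,1]$ on $\ell_2$, but we do not know whether it can have positive measure.

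We end with the constraint sets considered in [5]. Take $C=S_\lambda(g)$, where $g$ is a quasiconvex polynomial of degree $d\ge1$. Assume Slater's condition $\lambda>\inf_Xg$. Say that *the multiplier rule holds at $\lambda$* if, for every Fréchet differentiable objective $f$ and every solution $x_0$ of $(\mathcal P)$ with $g(x_0)=\lambda$,

$$df(x_0)+\mu\,dg(x_0)=0\quad\text{for some }\mu\ge0 .$$

**Corollary 2.1.** *If $d$ is odd or $d\le6$, the multiplier rule holds at all but at most $\lfloor(d-1)/2\rfloor$ levels $\lambda>\inf_Xg$. If $d\ge8$ is even, there is such a $g$ on $\ell_2([0,1])$ for which, at every $\lambda\in[0,1]$, Slater's condition holds and the rule fails for some linear objective. If $d\ge10$ is even, the space can be taken to be $\ell_2$.*

*Proof.* By Theorem 2.1, it suffices to show that the rule fails exactly on $E(g)$, and that a linear objective witnesses the failure.

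If $\lambda\notin E(g)$, then $dg(x_0)\ne0$. Every direction on which $dg(x_0)$ is negative is feasible, so $df(x_0)$ is nonnegative on it. This gives $\mu$.

If $\lambda\in E(g)$, take a critical point $x_0$ at that level. By the Hahn–Banach theorem there is a nonzero $f\in X^*$ with $f>f(x_0)$ on $\tilde S_\lambda(g)$. On a segment from a point of $S_\lambda(g)$ to a point of $\tilde S_\lambda(g)$, the polynomial $g$ is at most $\lambda$, with equality at only finitely many points. So $\tilde S_\lambda(g)$ is dense in $S_\lambda(g)$, and $x_0$ minimizes $f$ on $C$. Since $dg(x_0)=0$ and $f\ne0$, no multiplier exists. □
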